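# Universal entanglement distillation needs $\Omega(d^3)$ copies before the first ebit

Claude

*Autonomous unpublished manuscript*

**Abstract.** At fixed local dimension $d$, universal protocols asymptotically reach the distillable entanglement of an unknown state. We show how long they may have to wait. We construct states on $\mathbb C^d\otimes\mathbb C^d$, each giving a perfect ebit from one copy when it is known, such that $\Omega(d^3)$ copies of a randomly chosen one are exponentially close to a separable state. No universal protocol gains even one ebit of fidelity $0.9$ from that many copies, however much entanglement it may borrow. The exponent $3$ is optimal in two settings. For states that give a perfect ebit from one copy and one message, $O(d^3\log d)$ copies suffice. For states that give fidelity $0.99$ from one copy by any LOCC protocol, $O(d^3\log^2 d)$ copies suffice if ebits can be borrowed. For the latter class without borrowing we prove $O(d^4\log d)$, which leaves a gap.

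***Introduction.***—Tirone, Mele, Giovannetti and Lami [1] showed that one sequence of protocols based on local operations and classical communication (LOCC) attains the distillable entanglement $E_d$ of every state of a given finite dimension (see also [2]). Their protocol begins with tomography, which takes $O(d^6)$ copies at constant accuracy and produces no entanglement. This cost is invisible in the asymptotic rate. We ask whether such an idle phase can be avoided.

For pure states, entanglement can be concentrated without tomography [3,4]. For mixed states, Rizzo et al. [5] approach the coherent information with $\tilde O(r_Ar_Br_{AB})$ copies, where the three factors are the local and global ranks. Utsumi et al. [6] study mixed-state distillation under computational constraints. On the converse side, Bansal et al. [7] proved that black-box distillation needs a number of copies superpolynomial in the number of qubits. They did so by making entangled states indistinguishable from the maximally mixed state. Any comparison with copies of one fixed separable state stops working at $O(d^2)$ copies, which suffice to test equality with that state [8]. We know of no earlier lower bound beyond this barrier.

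We prove that the idle phase can last $\Omega(d^3)$ copies for every protocol, whether or not it uses tomography. The obstruction is that the $n$-copy state, averaged over what Alice and Bob do not know, is almost separable. The separable state that approximates it is correlated across copies, which is how the argument passes $d^2$. We then give protocols that match the bound up to logarithms in the two settings above.

***Preliminaries.***—Alice and Bob have local dimensions $a$ and $b$, with $2\le a\le b$. We write $\Phi_K$ for the maximally entangled state of Schmidt rank $K$, so that $\Phi_2$ is an ebit. Separability of $n$ copies refers to the cut $A^n:B^n$. The letters $c,C$ denote positive universal constants.

For a family of states $\mathcal X$, let $N(\mathcal X)$ be the least $n$ for which a single LOCC map $\Lambda$ satisfies

$$\operatorname{Tr}[\Phi_2\,\Lambda(\rho^{\otimes n})]\ge 0.9\qquad\text{for all }\rho\in\mathcal X .$$

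We also allow ebits to be borrowed and repaid, as in the breeding protocol [9]. Let $N_{\rm loan}(\mathcal X)$ be the least $n$ for which some $\ell\ge0$ and some LOCC map satisfy

$$\operatorname{Tr}\big[\Phi_2^{\otimes(\ell+1)}\Lambda(\rho^{\otimes n}\otimes\Phi_2^{\otimes \ell})\big]\ge0.9\qquad\text{for all }\rho\in\mathcal X .$$

Clearly $N_{\rm loan}\le N$.

To isolate the cost of ignorance, we consider families in which one copy suffices when the state is known. Let $f(\rho)=\sup_{\Lambda\in\rm LOCC}\operatorname{Tr}[\Phi_2\Lambda(\rho)]$.

- $\mathcal G_{a,b}$ consists of all states with $f(\rho)\ge0.99$.
- $\mathcal P_d\subseteq\mathcal G_{d,d}$ consists of all states that are converted exactly into $\Phi_2$ by an instrument of Alice, a message to Bob, and a channel of Bob.

***Many copies without entanglement.***—The lower bound rests on one observation. When Bob's basis is unknown, the entanglement of $m$ copies is limited to what survives a projection of his system onto a random subspace of dimension $O(\sqrt m)$.

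**Lemma 1 (Random compression).** *Let $\omega_{AB}$ be a state with $\omega_B=I/b$, and let $1\le L\le b$. Let $U$ be a Haar-random unitary and $P$ a uniformly random rank-$L$ projector, both acting on $B$. For every $m$ there is a separable operator $S_m$ with*

$$0\le S_m\le \mathbb E_U\,(U\omega U^\dagger)^{\otimes m},\qquad 
1-\operatorname{Tr}S_m\le \frac{1}{(L+1)!}\binom m{L+1}+\Pr[P\omega P\text{ is entangled}].$$

The proof uses the instrument behind the random dimension reduction of Lowe and Tan [10], a map that appeared earlier in [11]. They apply it to states of rank at most $L$; a related compression channel appears in [6]. Here Bob's marginal has full rank, and we use the instrument to produce a separable decomposition.

We now define the hard states. Fix $2\le K\le a$, and put $q=\lfloor a/K\rfloor$ and $r=\lfloor b/K\rfloor$. Alice holds a flag $x\in\{1,\dots,q\}$ and one half of $\Phi_K$. Bob holds the other half, scrambled together with an $r$-dimensional maximally mixed system by a unitary that depends on the flag:

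$$\rho_{\mathbf U}=\frac1q\sum_{x=1}^q|x\rangle\langle x|\otimes U_x\Big(\Phi_K\otimes\frac{I_r}{r}\Big)U_x^\dagger ,\qquad U_x\in\mathrm U(Kr). \tag{1}$$

If $\mathbf U$ is known, Alice announces $x$ and Bob undoes $U_x$, so every copy gives $\Phi_K$ exactly. The family is compact and $E_d(\rho_{\mathbf U})=\log_2K$ throughout. By [1, Theorem 4], its universal asymptotic rate is also $\log_2K$.

**Theorem 2 (Separability of many copies).** *Let $U_1,\dots,U_q$ be independent and Haar-random. If $n\le10^{-8}qr^2/K^6$, there is a separable operator $S$ with*

$$0\le S\le\mathbb E\,\rho_{\mathbf U}^{\otimes n},\qquad 1-\operatorname{Tr}S\le\eta:=3q\,e^{-r/(1000K^3)} .$$

To see where the exponent comes from, take $K=2$. A projection onto a random subspace of dimension $cr$ destroys the entanglement with overwhelming probability. By Lemma 1, about $r^2$ copies can then be hidden for each of the $q$ values of the flag.

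**Corollary 3 (Cost of the first ebit).** *Let $\mathcal H_{a,b}\subseteq\mathcal G_{a,b}$ be the family (1) with $K=2$. Then*

$$c\,ab^2\le N_{\rm loan}(\mathcal H_{a,b})\le N(\mathcal H_{a,b})\le C\,ab^2 .$$

*Moreover, $N(\mathcal G_{a,b})=\Theta(b^2)$ for every fixed $a$.*

Thus, when one party has bounded dimension, the tomography-first strategy of [1] is optimal up to a constant factor for producing a single ebit. For $a=2$ the states (1) have coherent information $1$ and ranks $(r_A,r_B,r_{AB})=(2,2r,r)$. The bound of [5] is therefore optimal up to logarithms in that case too.

Large entanglement does not remove the obstruction. For $a=b=d$ and $K\approx d^\gamma$ with fixed $\gamma<1/4$, each copy holds about $\gamma\log_2d$ ebits, yet $\Omega(d^{3-9\gamma})$ copies are almost separable on average.

***Matching protocols.***—In (1), Alice knows which measurement to make. In general she does not, and one might expect this to raise the exponent. For $\mathcal P_d$ it does not.

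**Theorem 4 (Perfect one-way states).** *For every $d\ge2$,*

$$c\,d^3\le N(\mathcal P_d)\le C\,d^3\log d .$$

The protocol starts by reversing the direction of communication. Bob measures his copies with one random frame of $O(d\log d)$ vectors, and Alice estimates her conditional states. From these she computes the purities that each of her possible filters would produce, and so finds a good one. Bob then learns his own filter.

**Theorem 5 (Noisy two-way states).** *For all $2\le a\le b$,*

$$c\,ab^2\le N_{\rm loan}(\mathcal G_{a,b})\le C\,ab^2\log^2b,\qquad N(\mathcal G_{a,b})\le C\,a^2b^2\log b .$$

Here Alice and Bob learn a protocol rather than a state. We show that, up to a small error, there are only $\exp O(ab^2\log b)$ single-copy protocols. They choose among these by the best-observable selection method of Chen, O'Donnell, Pelecanos and Wright [12]. Borrowed ebits let Alice teleport the training copies to Bob. Without a loan she measures them instead, at the price of a factor $O(a)$.

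***Discussion.***—The results of [1] cannot be strengthened to a guarantee that takes effect after $o(d^3)$ copies, even for states that need no asymptotics when known. Since Theorem 2 concerns the input state, it also limits non-entangling operations, for which universal distillation was established in [13]. It further limits entanglement tests that must be sound against all separable $n$-copy states. Such tests need $\Omega(d^3)$ copies on $\mathcal H_{d,d}$, although $O(d^2)$ copies distinguish this family from any fixed separable state.

We have not determined $N(\mathcal G_{d,d})$, which lies between $cd^3$ and $Cd^4\log d$. By Theorem 5, a lower bound with a larger exponent would need an argument that fails when ebits can be borrowed. Our upper bounds concern copies rather than running time, and they do not cover states that need many copies even when known. We have not optimized the constants or the dependence on $K$.

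---

# Supplemental Material

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. A vector or matrix is *Gaussian* if its entries are independent standard complex normal variables. Identity factors are often omitted.

## I. Two preliminary estimates

The first estimate is standard.

**Lemma 6 (Gaussian frames).** *If $g_1,\dots,g_r\in\mathbb C^D$ are independent Gaussian vectors and $0<\epsilon\le1$, then*

$$\Pr\Big[\Big\|\frac1r\sum_jg_jg_j^\dagger-I\Big\|>\epsilon\Big]\le2e^{5D-r\epsilon^2/16}.$$

*Proof.* For a unit vector $u$, the quantity $\frac1r\sum_j|\langle u|g_j\rangle|^2$ is an average of $r$ independent exponential variables of mean one. By Chernoff's bound, it deviates from $1$ by more than $\epsilon/2$ with probability at most $2e^{-r\epsilon^2/16}$. The unit sphere has a $1/4$-net with at most $9^{2D}\le e^{5D}$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net. A union bound finishes the proof. ∎

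The second estimate uses the random purification channel of Tang, Wright and Zhandry [14], in the form stated in [15, Theorem 1.1]. For every $k$, this channel maps $\sigma^{\otimes k}$ to $k$ copies of one uniformly random purification of $\sigma$. Following it by a pure-state measurement is the strategy of [15]; a Gaussian joint measurement is also used in [16].

**Lemma 7 (Gaussian tomography).** *Let $S\ge0$ be an unknown operator on $\mathbb C^d$. Suppose we receive $k$ copies of $S/\operatorname{Tr}S$, where $k$ is Poisson with mean $\operatorname{Tr}S$. There is a measurement, independent of $S$, whose Hermitian output $\hat S$ has the following properties.*

1. *If $\|u\|\le1$, then $\langle u|\hat S|u\rangle$ has mean $\langle u|S|u\rangle$ and variance at most $2\langle u|S|u\rangle+d\|u\|^4$.*
2. *For $0<\epsilon\le1$, with probability at least $0.999$ we have $\pm(\hat S-S)\le\epsilon S+(Cd/\epsilon)I$.*

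*Proof.* Identify $d\times d$ matrices with vectors in $\mathbb C^{d^2}$. Random purification gives $k$ copies of the unit vector along $\alpha=\sqrt S\,V$, where $V$ is a random unitary. Let $\gamma$ be the Gaussian measure on $\mathbb C^{d^2}$, and measure the POVM $|z\rangle\langle z|^{\otimes k}\gamma(dz)/k!$ on the symmetric subspace.

Given $V$, and after averaging over $k$, the outcome has $\gamma$-density

$$e^{-\|\alpha\|_2^2}\sum_k\frac{|\langle z|\alpha\rangle|^{2k}}{(k!)^2}
=\int_0^{2\pi}\frac{d\phi}{2\pi}\,\exp\big(-\|\alpha\|_2^2+2\operatorname{Re}\langle z|e^{i\phi}\alpha\rangle\big).$$

Absorbing the phase into $V$, the outcome is distributed as $Z=\sqrt S\,V+G$, with $G$ Gaussian and independent of $V$. Put $\hat S=ZZ^\dagger-dI$. Then

$$\langle u|\hat S|u\rangle=\|V^\dagger\sqrt S\,u+G^\dagger u\|^2-d\|u\|^2 .$$

Its mean is $\langle u|S|u\rangle$ and its variance is $2\langle u|S|u\rangle\|u\|^2+d\|u\|^4$, which proves the first claim. For a unit vector $u$, the same formula gives

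$$|\langle u|\hat S-S|u\rangle|\le2\|G\|\sqrt{\langle u|S|u\rangle}+\|G\|^2+d\le\epsilon\langle u|S|u\rangle+(1+\epsilon^{-1})\|G\|^2+d .$$

The second claim follows from the standard bound $\mathbb E\|G\|^2=O(d)$ and Markov's inequality. ∎

## II. Proof of Lemma 1 of the main text

By Schur–Weyl duality, $(\mathbb C^b)^{\otimes m}=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal S_\lambda$. Here $\lambda$ runs over Young diagrams with $m$ boxes and at most $b$ rows, and $\mathcal Q_\lambda$ is an irreducible representation of $\mathrm U(b)$. Let $\Pi_\lambda$ project onto the summand $\lambda$. Bob's twirl $\mathcal T(\Theta)=\mathbb E_UU^{\otimes m}\Theta\,U^{\dagger\otimes m}$ acts on operators on $A^mB^m$ as

$$\mathcal T(\Theta)=\bigoplus_\lambda\frac{I_{\mathcal Q_\lambda}}{\dim\mathcal Q_\lambda}\otimes\operatorname{Tr}_{\mathcal Q_\lambda}[\Pi_\lambda\Theta\Pi_\lambda]. \tag{2}$$

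**Step 1: a decomposition of the twirled state.** We have $P^{\otimes m}=\bigoplus_\lambda P_\lambda\otimes I_{\mathcal S_\lambda}$. Each $P_\lambda$ is a projector whose rank depends only on $\lambda$ and $L$, and it is nonzero exactly when $\lambda$ has at most $L$ rows. Call these diagrams *short*. By Schur's lemma, $\mathbb E_PP_\lambda=c_\lambda I$ with $c_\lambda=\operatorname{Tr}P_\lambda/\dim\mathcal Q_\lambda$. Define

$$W=\sum_{\lambda\text{ short}}c_\lambda^{-1/2}\Pi_\lambda,\qquad \tau_P=\mathcal T\big(W(P\omega P)^{\otimes m}W\big).$$

For short $\lambda$, cyclicity of the partial trace over $\mathcal Q_\lambda$ shows that the $\lambda$-block of $\tau_P$ is

$$\frac{I_{\mathcal Q_\lambda}}{\dim\mathcal Q_\lambda}\otimes c_\lambda^{-1}\operatorname{Tr}_{\mathcal Q_\lambda}[P_\lambda\Pi_\lambda\omega^{\otimes m}\Pi_\lambda].$$

Its average over $P$ is the $\lambda$-block of $\mathcal T(\omega^{\otimes m})$. The other blocks of $\tau_P$ vanish. Hence

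$$\mathbb E_P\tau_P\le\mathcal T(\omega^{\otimes m}). \tag{3}$$

**Step 2: all terms have the same weight.** Since $\omega_B=I/b$,

$$\operatorname{Tr}\tau_P=b^{-m}\operatorname{Tr}[W^2P^{\otimes m}]=b^{-m}\sum_{\lambda\text{ short}}\dim\mathcal Q_\lambda\dim\mathcal S_\lambda=:1-\delta$$

for every $P$. By the Robinson–Schensted–Knuth correspondence, $\delta$ is the probability that a uniformly random word in $\{1,\dots,b\}^m$ has a strictly decreasing subsequence of length $L+1$ (see [17]). A given set of $L+1$ positions is strictly decreasing with probability at most $1/(L+1)!$. Thus $\delta\le\binom m{L+1}/(L+1)!$.

**Step 3: keeping the separable terms.** The operator $\tau_P$ is obtained from $(P\omega P)^{\otimes m}$ by a completely positive map on Bob's side. It is therefore separable whenever $P\omega P$ is. Set

$$S_m=\mathbb E_P\big[\tau_P\,\mathbf 1\{P\omega P\text{ is separable}\}\big].$$

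Then $S_m\le\mathcal T(\omega^{\otimes m})$ by (3), and $\operatorname{Tr}S_m=(1-\delta)\Pr[P\omega P\text{ is separable}]$. ∎

## III. Proofs of Theorem 2 and Corollary 3 of the main text

*Proof of Theorem 2.* Put $L=\lfloor r/(1000K^3)\rfloor$. If $L=0$, then $\eta>1$ and $S=0$ works. Assume $L\ge1$, and let $\omega=\Phi_K\otimes I_r/r$. Bob's marginal is maximally mixed on $\mathbb C^{Kr}$.

**Step 1: the compressed state is separable.** The compressed state is a local filtering of a random induced state. Separability thresholds for such states are known [18], but a simple bound is enough here.

Write $P=G(G^\dagger G)^{-1}G^\dagger$, where $G$ is a Gaussian $Kr\times L$ matrix. Then $P\omega P$ is obtained by a filter on Bob's side from

$$\Theta:=K\,G^\dagger\omega G=\frac1r\sum_{j=1}^rg_jg_j^\dagger,\qquad g_j=\sum_{k=1}^K|k\rangle\otimes G^\dagger|k,j\rangle .$$

The $g_j$ are independent Gaussian vectors in $\mathbb C^K\otimes\mathbb C^L$. Let $\epsilon=1/(2K+1)$. Since $16(2K+1)^2\le100K^2$ and $5KL\le r/(200K^2)$, Lemma 6 gives $\|\Theta-I\|\le\epsilon$ except with probability $2e^{-r/(200K^2)}$.

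Now use the classical teleportation channel of [1],

$$\mathcal N(\Theta)=\frac{\Theta+I\otimes\operatorname{Tr}_A\Theta}{K+1}.$$

It measures and re-prepares $A$, so it maps positive operators to separable ones. When $\|\Theta-I\|\le\epsilon$,

$$\mathcal N^{-1}(\Theta)=(K+1)\Theta-I\otimes\operatorname{Tr}_A\Theta\ge\big[(K+1)(1-\epsilon)-K(1+\epsilon)\big]I=0 .$$

In that case $\Theta$ is separable, and so is $P\omega P$.

**Step 2: averaging over the flags.** Condition on Alice's string of $n$ flags, and let $m_x$ be the number of occurrences of $x$. The $U_x$ are independent. After a reordering of the copies, the conditional averaged state is therefore $\bigotimes_x\mathcal T(\omega^{\otimes m_x})$. It dominates the separable operator $\bigotimes_xS_{m_x}$ from Lemma 1.

Let $S$ be the mixture of these operators, with the flag strings attached on Alice's side. Put $k=L+1$. Each $m_x$ is binomial, so $\mathbb E\binom{m_x}k=\binom nkq^{-k}$. Using $k!\ge(k/e)^k$, we find

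$$1-\operatorname{Tr}S\le\sum_x\mathbb E\,[1-\operatorname{Tr}S_{m_x}]\le q\Big(\frac{e^2n}{qk^2}\Big)^k+2q\,e^{-r/(200K^2)} .$$

Since $k>r/(1000K^3)$, the hypothesis on $n$ gives $n\le qk^2/100\le qk^2/e^3$. The first term is thus at most $qe^{-k}$, and the sum is at most $\eta$. ∎

*Proof of Corollary 3.* **Lower bound.** If $S$ is separable, then $S\otimes\Phi_2^{\otimes\ell}$ has Schmidt number at most $2^\ell$. LOCC cannot increase the Schmidt number. A state of Schmidt number at most $2^\ell$ has overlap at most $1/2$ with $\Phi_2^{\otimes(\ell+1)}$ [19]. Hence, for $n$ as in Theorem 2, every $\ell$ and every LOCC map $\Lambda$,

$$\mathbb E_{\mathbf U}\operatorname{Tr}\big[\Phi_2^{\otimes(\ell+1)}\Lambda(\rho_{\mathbf U}^{\otimes n}\otimes\Phi_2^{\otimes\ell})\big]\le\tfrac12+\eta .$$

For $K=2$ we have $a/3\le q\le b$ and $r\ge b/3$. Once $b$ exceeds a universal constant, $\eta<0.4$, and so $N_{\rm loan}\ge c\,ab^2$. For smaller $b$ the same bound follows from $N_{\rm loan}\ge1$ after decreasing $c$.

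**Upper bounds.** The unequal-dimension form of [1, Theorem 1] learns a state on $\mathbb C^a\otimes\mathbb C^b$ by LOCC from $O(a^4b^2)$ copies, to trace distance $0.01$ and with probability $0.99$. A protocol within $0.01$ of optimal for the estimate then has fidelity at least $f(\rho)-0.03$ on $\rho$. This gives $N(\mathcal G_{a,b})=O(a^4b^2)$.

For $\mathcal H_{a,b}$, Alice measures the flags of $O(ab^2)$ copies. With probability $0.99$, the first flag value occurs at least $Cb^2$ times. They apply the same procedure to those copies, on which Alice's system is a qubit. ∎

## IV. Proof of Theorem 4 of the main text

The lower bound follows from $\mathcal H_{d,d}\subseteq\mathcal P_d$. For the upper bound, fix $\rho\in\mathcal P_d$ and $\epsilon=10^{-4}$.

A *filter* is a $2\times d$ matrix of unit Hilbert–Schmidt norm. It is a contraction, and hence a valid Kraus operator. Let $\sigma_0=I$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. For a filter $X$ of Alice, define

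$$\rho_X=X\rho X^\dagger=\frac12\sum_{\mu=0}^3\sigma_\mu\otimes R_\mu,\qquad p=\operatorname{Tr}R_0,\qquad s=\|R_0\|_2\ge p/\sqrt d .$$

For $i=1,2,3$ we can write $R_0=R_++R_-$ and $R_i=R_+-R_-$, where $R_\pm\ge0$ are Bob's conditional operators for the two outcomes of $\sigma_i$. Thus $\|R_i\|_2\le s$, with equality when $R_+$ and $R_-$ have orthogonal supports.

**Step 1: a good filter exists.** Refine Alice's instrument for $\rho$ into single Kraus operators $X_x:\mathbb C^d\to\mathbb C^2$. The target is pure, so Bob's channel turns every nonzero $X_x\rho X_x^\dagger$ into a multiple of $\Phi_2$.

The outcome probabilities sum to one, while $\sum_x\|X_x\|_2^2=d$. Normalizing a suitable $X_x$ therefore gives a filter $X_*$ with $p_*\ge1/d$, and so $s_*\ge d^{-3/2}$. Bob's channel maps $R_+$ and $R_-$ to operators with orthogonal supports, so their own supports are orthogonal. Hence $\|R_\mu\|_2=s_*$ for all $\mu$.

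Fix a net $\mathcal K$ of filters with Hilbert–Schmidt mesh $\frac12\epsilon d^{-3/2}$ and $\ln|\mathcal K|=O(d\log d)$. It contains a filter $X'$ whose operators $R_\mu$ differ from those of $X_*$ by at most $\epsilon d^{-3/2}$ in trace norm.

**Step 2: Alice finds a good filter.** We estimate Hilbert–Schmidt norms by reusing one random measurement, an idea familiar from inner product estimation [20]. Let $k$ be a large constant. Let $h=\Theta(d\log d)$ and $t=\Theta(d^2)$, both with large constants, and put $T=2kh$.

Bob draws independent Gaussian vectors $g_1,\dots,g_T\in\mathbb C^d$. He aborts unless $\sum_jg_jg_j^\dagger\le2TI$; by Lemma 6 this has probability at most $0.01$. Otherwise he completes the operators $g_jg_j^\dagger/(2T)$ to a POVM. He measures a Poisson number of copies with mean $2Tt$ and announces the outcomes.

Put $\rho_j=\langle g_j|\rho|g_j\rangle$. Given the vectors, the numbers of copies with outcome $j$ are independent Poisson variables with means $t\operatorname{Tr}\rho_j$. Alice applies Lemma 7 with $S=t\rho_j$ and sets $\hat\rho_j=\hat S/t$. For the analysis, define $\hat\rho_j$ by the same conditional law when Bob aborts. The pairs $(g_j,\hat\rho_j)$ are then independent and identically distributed.

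Fix $X\in\mathcal K$ and $\mu$, and let

$$z_j=\langle g_j|R_\mu|g_j\rangle=\operatorname{Tr}[X^\dagger\sigma_\mu X\rho_j],\qquad \hat z_j=\operatorname{Tr}[X^\dagger\sigma_\mu X\hat\rho_j].$$

We can write $X^\dagger\sigma_\mu X=u_1u_1^\dagger\pm u_2u_2^\dagger$ with $u_1u_1^\dagger+u_2u_2^\dagger=X^\dagger X$. Also $\mathbb E\rho_j=\rho_A$. By Lemma 7, $\hat z_j-z_j$ has mean zero given $g_j$. For $t\ge d^2$ it satisfies

$$\mathbb E(\hat z_j-z_j)^2\le\frac{4p}t+\frac{2d}{t^2}\le\frac dt\Big(p+\frac2d\Big)^2. \tag{4}$$

Split the indices into $h$ groups of size $2k$. Each group gives the following estimates.

*The probability.* For $\mu=0$, the variable $\hat z_j$ has mean $p$. Its variance is at most $s^2+\frac dt(p+2/d)^2\le2(p+2/d)^2$. If $k\ge1600$, the group average is within $(p+2/d)/20$ of $p$ with probability at least $3/4$.

*The norms.* Let $\hat\nu^2=\frac1{2k}\sum_{i=1}^k(\hat z_{2i-1}-\hat z_{2i})^2$, and define $\nu$ in the same way from the $z_j$. Diagonalizing $R_\mu$ gives $(z_1-z_2)/\sqrt2=\sum_l\lambda_l\xi_l$, where the $\lambda_l$ are its eigenvalues. The $\xi_l$ are independent and symmetric, with variance $1$ and fourth moment $6$. Hence $\mathbb E\nu^2=\|R_\mu\|_2^2$ and $\operatorname{Var}\nu^2\le5\|R_\mu\|_2^4/k$. It follows that

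$$\mathbb E\big|\nu-\|R_\mu\|_2\big|\le s\sqrt{5/k}.$$

If $p\ge1/(4d)$, then $p+2/d\le9p\le9s\sqrt d$. The triangle inequality and (4) now give $\mathbb E|\hat\nu-\nu|\le9sd/\sqrt t$. For large enough $k$ and $t/d^2$, Markov's inequality shows that $\hat\nu$ is within $\epsilon s$ of $\|R_\mu\|_2$ with probability at least $3/4$.

Alice takes medians over the groups, obtaining $\hat p$ and $\hat\nu_0,\dots,\hat\nu_3$ for each $X\in\mathcal K$. Each median fails with probability at most $e^{-h/8}$. By a union bound, with probability at least $0.99$ every $X\in\mathcal K$ satisfies

$$|\hat p-p|\le\frac{p+2/d}{20},\qquad\text{and}\qquad\big|\hat\nu_\mu-\|R_\mu\|_2\big|\le\epsilon s\ \text{ for all }\mu\text{ if }p\ge\frac1{4d}.$$

She chooses any $X\in\mathcal K$ with $\hat p\ge1/(2d)$ and $\hat\nu_i\ge(1-6\epsilon)\hat\nu_0$ for $i=1,2,3$. The filter $X'$ qualifies, because it has $p\ge0.9/d$ and all four of its estimates $\hat\nu_\mu$ lie within $3\epsilon s_*$ of $s_*$.

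Conversely, any qualifying filter has $p\ge1/(4d)$, and therefore $\|R_i\|_2\ge(1-8\epsilon)s$. Since $\operatorname{Tr}\rho_X^2=\frac12\sum_\mu\|R_\mu\|_2^2$, the state $\omega=\rho_X/p$ obeys

$$\operatorname{Tr}\omega^2\ge2(1-16\epsilon)\operatorname{Tr}\omega_B^2. \tag{5}$$

One copy of $\omega$ costs at most $4d$ copies of $\rho$ on average.

**Step 3: a good filter exists for Bob.** For a $2\times d$ matrix $Y$ acting on Bob's side, define

$$\pi(Y)=\operatorname{Tr}[Y\omega Y^\dagger],\qquad \theta(Y)=\operatorname{Tr}[(I-\Phi_2)Y\omega Y^\dagger]\ge0 .$$

Write $\omega=\sum_lY_l^\dagger\Phi_2Y_l$ using its spectral decomposition. Then $\sum_lY_l^\dagger Y_l=2\omega_B$, and so

$$\sum_l\|Y_l\|_2^2=2,\qquad\sum_l\pi(Y_l)=2\operatorname{Tr}\omega_B^2,\qquad\sum_l\theta(Y_l)=2\operatorname{Tr}\omega_B^2-\operatorname{Tr}\omega^2 .$$

By (5) and $\operatorname{Tr}\omega_B^2\ge1/d$,

$$\sum_l\Big[\pi(Y_l)-\frac{\theta(Y_l)}{32\epsilon}-\frac{\|Y_l\|_2^2}{2d}\Big]\ge0 .$$

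Some nonzero $Y_l$ contributes a nonnegative term. Normalizing it gives a filter $Y_*$ with $\pi\ge1/(2d)$ and $\theta\le32\epsilon\pi$.

**Step 4: Bob finds a good filter.** They prepare a Poisson number of copies of $\omega$ with mean $3t'$, where $t'=\Theta(d^2)$ has a large constant. Alice measures each qubit in a random Pauli basis and announces the resulting eigenvector $e_x$, one of six. Put $\omega_x=\langle e_x|\omega|e_x\rangle\le\omega_B$.

Bob applies Lemma 7 with $S=t'\omega_x$. With probability at least $0.99$, all six estimates satisfy $\pm(\hat\omega_x-\omega_x)\le\epsilon(\omega_B+I/d)$. The state is recovered by the identity

$$\omega=\sum_x(e_xe_x^\dagger-I/3)\otimes\omega_x ,$$

and Bob defines $\hat\omega$ by the same formula. Since $\|e_xe_x^\dagger-I/3\|=2/3$,

$$\pm(\hat\omega-\omega)\le4\epsilon\,I\otimes(\omega_B+I/d).$$

For every filter $Y$, the values $\hat\pi,\hat\theta$ computed from $\hat\omega$ are therefore within $8\epsilon(\pi+1/d)$ of $\pi,\theta$.

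Bob chooses any filter with $\hat\pi\ge1/(4d)$ and $\hat\theta\le60\epsilon\hat\pi$. The filter $Y_*$ qualifies, since its errors are at most $24\epsilon\pi$. Any qualifying filter has $\pi\ge1/(5d)$. Its errors are then at most $48\epsilon\pi$, and so $\theta\le110\epsilon\pi$.

**Step 5: distillation.** They apply $X\otimes Y$ to fresh copies until both filters succeed. Each trial succeeds with probability $p\pi\ge1/(20d^2)$, and the output has fidelity $1-\theta/\pi\ge0.989$.

As long as the preceding steps have succeeded, Steps 2, 4 and 5 use on average $O(d^3\log d)$, $O(d^3)$ and $O(d^2)$ copies. Stop each of them at $300$ times its bound. By Markov's inequality this adds at most $0.01$ to the failure probability. On any failure they output a product state. The total failure probability is at most $0.04$, so the fidelity exceeds $0.9$. ∎

## V. Proof of Theorem 5 of the main text

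The lower bound is contained in Corollary 3. For the upper bounds we need three lemmas. To an LOCC map $\Lambda$ with a two-qubit output we associate the test $M_\Lambda=\Lambda^\dagger(\Phi_2)$, which satisfies $0\le M_\Lambda\le I$.

**Lemma 8 (Few protocols).** *For fixed $\epsilon\in(0,1)$ there are LOCC maps $\Lambda_1,\dots,\Lambda_m$, with $\ln m=O(ab^2\log b)$, such that every $M_\Lambda$ is within $\epsilon$ of some $M_{\Lambda_j}$ in operator norm.*

*Proof.* We use matrix sparsification [21]. It states that if $H_i\ge0$ are $D\times D$ matrices with sum $H$, then there are weights $y_i\ge0$, only $O(D/\delta^2)$ of them nonzero, with $H\le\sum_iy_iH_i\le(1+\delta)H$. The complex case follows from the real case in dimension $2D$.

An LOCC map has product Kraus operators. Hence $M_\Lambda=\sum_iv_iv_i^\dagger$, where each $v_i$ has Schmidt rank at most two. After sparsification, $M_\Lambda$ is within $\epsilon/4$ of $\sum_{i=1}^sw_iw_i^\dagger$ with $s=O(ab)$. Each $w_i$ is a sum of two products of local vectors of norm at most $2$.

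Round these local vectors to fixed nets of mesh $c\epsilon/s$. This changes the sum by at most $\epsilon/4$, and there are at most $(Cs/\epsilon)^{4(a+b)s}$ possible results. For each result that occurs, keep one LOCC map that produces it. ∎

The next lemma and its proof follow [12, Appendix A]. We only replace their assumption of bounded observables by a bound on second moments.

**Lemma 9 (Selection).** *Let $\mathcal Y$ be a set of states on a finite-dimensional system $Q$. Let $O_1,\dots,O_m$ be Hermitian, with $\operatorname{Tr}[\sigma O_j^2]\le v$ for all $j$ and all $\sigma\in\mathcal Y$. There is a POVM on $n$ copies whose outcome $\hat\jmath$ satisfies*

$$\mathbb E\operatorname{Tr}[\sigma O_{\hat\jmath}]\ge\max_j\operatorname{Tr}[\sigma O_j]-2\sqrt{\frac{v\ln m}n}\qquad\text{for all }\sigma\in\mathcal Y .$$

*Proof.* The expected loss is affine in the POVM and in a prior on $\mathcal Y$, and the POVMs form a compact convex set. By the minimax theorem it suffices to treat a known, finitely supported prior.

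Let the classical register $J$ hold a maximizing index for $\sigma$, and let $Q_1,\dots,Q_n$ hold the copies. The chain rule gives

$$\sum_kI(J:Q_k|Q_{<k})=I(J:Q_1\cdots Q_n)\le\ln m ,$$

so some term is at most $(\ln m)/n$. Fix such a $k$.

The Fawzi–Renner theorem [22] gives a channel $Q_{<k}\to JQ_{<k}$ that reconstructs the state of $JQ_{<k}Q_k$ from its marginal on $Q_{<k}Q_k$. The fidelity, defined by $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$, is at least $e^{-I(J:Q_k|Q_{<k})/2}$. Our POVM applies this channel to the first $k-1$ copies and measures $J$.

Let $\alpha$ and $\beta$ be the resulting states of $JQ_k$ with the true and the reconstructed index. By monotonicity of the fidelity and Uhlmann's theorem, they have purifications $\phi,\phi'$ with $\|\phi-\phi'\|^2\le(\ln m)/n$. Both states are mixtures of states $|j\rangle\langle j|\otimes\sigma$ with $\sigma\in\mathcal Y$. For $O=\sum_j|j\rangle\langle j|\otimes O_j$, the expected loss is therefore

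$$\operatorname{Tr}[O(\alpha-\beta)]\le\|\phi-\phi'\|\big(\|O\phi\|+\|O\phi'\|\big)\le2\sqrt{v(\ln m)/n}.\qquad∎$$

The last lemma is an operator-valued version of the variance calculation for classical shadows [23].

**Lemma 10 (Measuring Alice's system).** *There is a finite POVM for Alice with the following property. Let $\sigma(\rho)$ be the joint state of her outcome and Bob's system. For every $0\le M\le I$ there is a Hermitian $O$ such that, for all $\rho$,*

$$\operatorname{Tr}[\sigma(\rho)O]=\operatorname{Tr}[\rho M],\qquad\operatorname{Tr}[\sigma(\rho)O^2]\le6a .$$

*Proof.* By Carathéodory's theorem there is a finite ensemble $\{w_x,\psi_x\}$ of pure states with the first three Haar moments. Alice measures $\{aw_x|\psi_x\rangle\langle\psi_x|\}$. Put $\bar M=\operatorname{Tr}_AM/a$ and $M_0=M-I\otimes\bar M$, so that $\operatorname{Tr}_AM_0=0$ and $\|M_0\|\le1$. Define

$$O=\bar M+O_0,\qquad O_0=(a+1)\sum_x|x\rangle\langle x|\otimes\langle\psi_x|M_0|\psi_x\rangle .$$

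The second Haar moment gives $\operatorname{Tr}[\sigma(\rho)O_0]=\operatorname{Tr}[\rho M_0]$, which proves the first claim. The third Haar moment gives

$$\operatorname{Tr}[\sigma(\rho)O_0^2]=\frac{a+1}{a+2}\sum_{\varpi}\operatorname{Tr}\big[\varpi\,\rho_{A_1B}(M_0)_{A_2B}(M_0)_{A_3B}\big],$$

where $\varpi$ runs over the six permutations of $A_1A_2A_3$. The terms in which $\varpi$ fixes $A_2$ or $A_3$ vanish. The other three are the expectations in $\rho$ of

$$I\otimes\operatorname{Tr}_AM_0^2,\qquad M_0^2,\qquad\operatorname{Tr}_{A'}\big[\mathbb F_{AA'}(M_0)_{AB}(M_0)_{A'B}\big],$$

where $\mathbb F$ is the swap. A partial trace over $\mathbb C^a$ increases the operator norm by at most a factor $a$. These operators thus have norms at most $a$, $1$ and $a$. Since $\|\bar M\|\le1$, we obtain $\operatorname{Tr}[\sigma(\rho)O^2]\le2+2(2a+1)\le6a$. ∎

We now prove the upper bounds. Take $\epsilon=10^{-3}$ in Lemma 8 and write $M_j=M_{\Lambda_j}$. Every $\rho\in\mathcal G_{a,b}$ satisfies $\max_j\operatorname{Tr}[\rho M_j]\ge0.989$.

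**Without a loan.** Alice measures $n$ copies as in Lemma 10 and sends the outcomes. Bob applies Lemma 9 with $v=6a$ and announces $\hat\jmath$. For $n=O(a\ln m)=O(a^2b^2\log b)$, this gives $\mathbb E\operatorname{Tr}[\rho M_{\hat\jmath}]\ge0.988$. They run $\Lambda_{\hat\jmath}$ on one more copy.

**With a loan.** Alice teleports her halves of $n=O(\ln m)$ copies, using $\ell=n\lceil\log_2a\rceil$ borrowed ebits. Bob applies Lemma 9 with $O_j=M_j$ and $v=1$, and again $\mathbb E\operatorname{Tr}[\rho M_{\hat\jmath}]\ge0.988$. By Markov's inequality, $\operatorname{Tr}[\rho M_{\hat\jmath}]\ge0.85$ with probability at least $0.92$.

They run $\Lambda_{\hat\jmath}$ on fresh copies and twirl each output to isotropic form. The uniform hashing lemma in the Supplemental Material of [1] gives a single sequence of LOCC maps for all two-qubit isotropic states of fidelity at least $0.85$. It distills with uniformly vanishing error at any rate below

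$$1-h_2(0.15)-0.15\log_23>1/7 ,$$

where $h_2$ is the binary entropy. Thus $7(\ell+1)+O(1)$ fresh copies give $\ell+1$ ebits with error at most $0.02$. The overall fidelity is at least $0.9$, and the total number of copies is $O(ab^2\log^2b)$. ∎
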